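# A Short Proof of Convergence for Turbo Algorithms on Systems Defined by Local Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fabre described two turbo (message passing) algorithms for compound systems, in a framework that specifies composition and reduction by a few axioms. For involutive systems, which include constraint systems, the algorithms have at most one accessible stationary point each, they reach it under fair scheduling when there are finitely many states, and the resulting components depend neither on the algorithm nor on the communication graph. We give a short, self-contained proof. It rests on one identity: in an involutive setting, a message update of either algorithm acts on the components as a semijoin. One induction then compares any two fair runs. No finiteness is needed for this comparison: if the components stabilize in one fair run, then the messages stabilize in every fair run, for both algorithms and on every communication graph.

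**Key-words:** turbo algorithm, constraint system, semijoin, stationary point, chaotic iteration

## 1 Introduction

When a large system is built by composing small ones, one often wants to know what the whole implies about each part. Turbo algorithms approximate the answer by circulating messages on a graph of components. Fabre [1] studied two of them in an axiomatic framework. In $\mathbf A_1$, the message sent to a neighbor leaves out what was received from that neighbor. In $\mathbf A_2$, it does not.

The central convergence result of [1] is spread over its theorems 3, 5 and 6. If systems are partially ordered, compatibly with the operations, each algorithm has at most one accessible stationary point, which is reached when there are finitely many states. If systems are involutive, the resulting components are moreover the same for both algorithms, and are unaffected by removing redundant edges from the graph. The proof executes $\mathbf A_1$ and $\mathbf A_2$ jointly, and maintains a relation between the current messages of one and outdated messages of the other. It then carries stationary points from graph to graph, one edge at a time.

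The purpose of this paper is to do without both constructions. We show that in an involutive setting the messages can be eliminated: the components obey a recursion of their own, which is the same for both algorithms (lemma 2). It follows that whatever one run derives at a vertex, a fair run derives too, even on another communication graph (lemma 3). This single comparison settles the algorithm, the schedule and the graph together. A last lemma returns from components to messages, and is needed only when systems can decrease forever.

Several ingredients are classical. Axioms of this kind go back to Shenoy and Shafer [2]. Involutive systems are essentially Kohlas's information algebras [3], where propagation on trees is known to work by sending projections of a node's whole content, as with semijoins in databases [4]. The monotonicity argument of section 3.2 is the usual one, also used in [1]. Comparing two iterations by showing that each overtakes the other comes from the theory of chaotic iterations, see Apt [5, theorem 7 and corollary 9]. The irrelevance of redundant edges for pairwise consistency is due to Janssen *et al.* [6]. Closest to lemma 2, apart from [1], Dechter and Mateescu [7] match the zeros produced by belief propagation, step by step, with the tuples removed by arc consistency on finite relations. Riess and Ghrist [8] study asynchronous updates of semijoin type on finite lattices. Our contribution is the short route from the axioms to the full statement. None of these results is used in the proofs.

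Section 2 recalls the framework, and section 3 states and proves the theorem. An appendix, independent of the main proof, deals with trees.

## 2 Systems and turbo algorithms

### 2.1 Axioms

Systems carry a commutative and associative composition $\wedge$, and a reduction $\Pi_W$ for each set $W$ of variables. A system $X$ *operates on* $W$ when $\Pi_W X=X$. The following axioms of [1] are assumed throughout.

- **(a1)** $\Pi_V\circ\Pi_W=\Pi_{V\cap W}$.
- **(a2)** Every system operates on some set of variables.
- **(a3)** If $X$ operates on $U$, $Y$ operates on $V$, and $W\supseteq U\cap V$, then $\Pi_W(X\wedge Y)=\Pi_WX\wedge\Pi_WY$.
- **(a4)** Composition has an identity $\mathbb I$, which operates on $\emptyset$.

By (a1), $\Pi_WX$ operates on $W$, and a system operating on $W$ operates on every larger set. We use (a3) only with $V=W$:

$$\Pi_W(X\wedge Z)=\Pi_WX\wedge Z\qquad\text{whenever } Z \text{ operates on } W. \tag{1}$$

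The setting is *ordered* if systems carry a partial order $\sqsubseteq$ with greatest element $\mathbb I$, for which $\wedge$ and all the $\Pi_W$ are monotone. These are axioms (a6, a7, a8) of [1]. The setting is *involutive* if

- **(a5)** $X\wedge\Pi_WX=X$ for all $X$ and $W$.

Constraint systems are the basic example. There $X$ is a set of assignments, $\wedge$ is intersection, and $\Pi_W$ frees the variables outside $W$.

An involutive setting is ordered. Indeed (a2) and (a5) give $X\wedge X=X$, so $\wedge$ is the meet of the partial order defined by $X\sqsubseteq Y\Leftrightarrow X\wedge Y=X$, and $\mathbb I$ is greatest. Axiom (a5) reads $X\sqsubseteq\Pi_WX$. If $X\sqsubseteq Y$, then $X=X\wedge\Pi_WY$, and (1) gives $\Pi_WX\sqsubseteq\Pi_WY$. We always use this order in the involutive case.

### 2.2 Graphs

Fix $S=S_1\wedge\dots\wedge S_N$, with $S_i$ operating on $V_i$, and write $\Pi_{ij}$ for $\Pi_{V_i\cap V_j}$. The *connectivity graph* $G^{cnx}$ joins $i\ne j$ when $V_i\cap V_j\neq\emptyset$. The algorithms run on a subgraph $G$ of $G^{cnx}$ with the same vertices, and $\mathbf N(i)$ denotes the neighbors of $i$ in $G$.

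Call a path an *$(i,j)$-route* if it goes from $i$ to $j$ and all its vertices $k$ satisfy $V_k\supseteq V_i\cap V_j$. We say that $G$ is *admissible* if it contains an $(i,j)$-route for each edge $(i,j)$ of $G^{cnx}$.

An edge $(k,l)$ is *redundant* if some $(k,l)$-route avoids it. Deleting it preserves admissibility: an $(i,j)$-route through $(k,l)$ can take the detour, since $V_k\cap V_l\supseteq V_i\cap V_j$. So every graph obtained from $G^{cnx}$ by successive deletions of redundant edges is admissible. This includes the *communication graphs* of [1], where the deletions are pursued as far as possible.

### 2.3 Algorithms

A message vector $M$ assigns to each oriented edge $(i,j)$ of $G$ a system $M_{ij}$ operating on $V_i\cap V_j$. The two algorithms are given by the maps

$$
\mathbf A_1:\ F_{ij}(M)=\Pi_{ij}\Big(S_i\wedge\bigwedge_{k\in\mathbf N(i)\setminus j}M_{ki}\Big),
\qquad
\mathbf A_2:\ F_{ij}(M)=\Pi_{ij}\Big(S_i\wedge\bigwedge_{k\in\mathbf N(i)}M_{ki}\Big).
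$$

A *run* starts from $M^0_{ij}=\mathbb I$. At each time $t$, it selects one oriented edge $(i,j)$, sets $M^{t+1}_{ij}=F_{ij}(M^t)$, and keeps the other messages. Its *components* at time $t$ are

$$R_i^t=S_i\wedge\bigwedge_{k\in\mathbf N(i)}M^t_{ki},\qquad\text{so that } R_i^0=S_i.$$

A run is *fair* if it selects every oriented edge infinitely often. A vector $P$ is *stationary* if $F(P)=P$, and *accessible* if some run reaches it. A run that has reached a stationary point can be continued into a fair one, with no further change.

We say that a sequence *settles* if it is eventually constant. If the messages of a fair run settle, their final value is stationary.

## 3 Convergence

### 3.1 The convergence theorem

**Theorem 1** *Assume (a1)–(a4).*

1. *In an ordered setting, each algorithm has at most one accessible stationary point on a given graph. If there is no infinite strictly decreasing sequence of systems, every run changes its messages only finitely often, and every fair run reaches this point.*
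2. *In an involutive setting, $\mathbf A_1$ and $\mathbf A_2$, run on the same graph with the same selections of edges, have the same components at all times. These components satisfy $R_1^t\wedge\dots\wedge R_N^t=S$.*
3. *In an involutive setting, suppose the components settle in one fair run, of either algorithm, on one admissible graph. Then every fair run, of either algorithm, on every admissible graph, reaches a stationary point with these same components.*

Part 1 contains theorem 3 of [1], where systems are subsets of a finite set of states and so are finite in number. Part 3 contains theorems 5 and 6 of [1], since an accessible stationary point provides a fair run whose components settle. Part 2 contains theorem 8 of [1], together with the remark made there that the components of the two algorithms converge simultaneously.

### 3.2 Ordered systems

**Lemma 1** *In an ordered setting, every run satisfies $F(M^t)\sqsubseteq M^{t+1}\sqsubseteq M^t$, coordinatewise.*

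**Proof.** Suppose $F(M^t)\sqsubseteq M^t$, as is the case for $t=0$. The vector $M^{t+1}$ takes each coordinate from one of these two vectors, so it lies between them. Since $F$ is monotone, $F(M^{t+1})\sqsubseteq F(M^t)\sqsubseteq M^{t+1}$, and the induction continues. □

**Proof of part 1.** Let $P$ be stationary. Then $P\sqsubseteq M^0$, and $P\sqsubseteq M^t$ implies $P=F(P)\sqsubseteq F(M^t)\sqsubseteq M^{t+1}$. So $P$ is below every accessible vector, and two accessible stationary points are equal. Under the chain condition, the finitely many messages settle because they decrease. □

### 3.3 Involutive systems: an update is a semijoin

For the rest of section 3 the setting is involutive. The argument of $\Pi_{ij}$ in $F_{ij}(M^t)$ is a factor of $R_i^t$. By (a5) and lemma 1, a component therefore absorbs the messages it sends:

$$R_i^t\sqsubseteq F_{ij}(M^t)\sqsubseteq M_{ij}^{t+1}\sqsubseteq M_{ij}^t. \tag{2}$$

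**Lemma 2** *In either algorithm, selecting $(i,j)$ at time $t$ leaves all components other than $R_j$ unchanged, and gives*

$$R_j^{t+1}=R_j^t\wedge\Pi_{ij}R_i^t. \tag{3}$$

**Proof.** Only $R_j$ involves $M_{ij}$. Write $M^{t+1}_{ij}=\Pi_{ij}Y$ as in the definition of $F_{ij}$. For both algorithms, $Y\wedge M^t_{ji}=R_i^t$. Hence

$$
\begin{aligned}
R_j^{t+1}&=R_j^t\wedge\Pi_{ij}Y &&\text{since } M_{ij}^{t+1}\sqsubseteq M_{ij}^t,\\
&=R_j^t\wedge\Pi_{ij}Y\wedge M_{ji}^t &&\text{since } R_j^t\sqsubseteq M_{ji}^t \text{ by (2)},\\
&=R_j^t\wedge\Pi_{ij}R_i^t &&\text{by (1).}\qquad\square
\end{aligned}
$$

**Proof of part 2.** Recursion (3) and its initial values $R_i^0=S_i$ do not depend on the algorithm. The added factor $\Pi_{ij}R_i^t$ is absorbed by $R_i^t$, so the composition of all components never changes. □

### 3.4 Comparing two runs

**Lemma 3** *Let $R^t$ be the components of a fair run on an admissible graph $G$. Let $Q^s$ be those of any run, of either algorithm, on any subgraph of $G^{cnx}$. For all $s$ and $j$, one has $R_j^t\sqsubseteq Q_j^s$ for all large $t$.*

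**Proof.** Say that $j$ *learns* $X$ if $R_j^t\sqsubseteq X$ for some $t$, and hence, by (3), for all later $t$.

Let $(k,l)$ be an edge of $G$, and let $Z$ operate on $V_k\cap V_l$. If $k$ learns $Z$, then so does $l$, because a late enough selection of $(k,l)$ gives

$$R_l^{t+1}\sqsubseteq\Pi_{kl}R_k^t\sqsubseteq\Pi_{kl}Z=Z.$$

We show by induction on $s$ that every $j$ learns $Q_j^s$. For $s=0$, $Q_j^0=S_j=R_j^0$. At the next step, by lemma 2, some $Q_j^s$ is replaced by $Q_j^s\wedge Z$, where $Z=\Pi_{ij}Q_i^s$. Vertex $i$ learns $Z$, since $Q_i^s\sqsubseteq Z$. As $Z$ operates on $V_i\cap V_j$, it passes along every edge of an $(i,j)$-route of $G$. So $j$ learns $Z$, and therefore $Q_j^s\wedge Z$. □

**Proof of part 3.** Let $Q^s$ be the given run, settling at $Q$, and let $R^t$ be another fair run on an admissible graph. Lemma 3 gives $R^t\sqsubseteq Q$ for large $t$. With the roles exchanged, it gives $Q\sqsubseteq R^t$ for all $t$. So $R^t$ settles at $Q$.

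It remains to see that the messages settle. Under the chain condition, and in particular with finitely many states, part 1 already says so. In general, lemma 4 below does. □

### 3.5 From components back to messages

The proof of theorem 5 in [1] compares components only. The messages of $\mathbf A_1$ are not functions of the components, so without a chain condition their stabilization calls for an argument.

**Lemma 4** *If the components of a fair run settle, so do its messages.*

**Proof.** By fairness, for large $u$ we have $M_{ij}^u=F_{ij}(M^{u'})$, where $u'$ is the time of the latest selection of $(i,j)$ and tends to infinity with $u$. This proves the lemma for $\mathbf A_2$, where $F_{ij}(M^u)=\Pi_{ij}R_i^u$.

For $\mathbf A_1$, let the components be constant from time $T$ on. We prove, by downward induction on $s=T,\dots,0$, that

$$u\mapsto R_i^s\wedge M_{ki}^u\ \text{ settles, for every oriented edge }(k,i). \tag{4}$$

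For $s=T$, this sequence equals $R_i^T$ as soon as $u\ge T$. Assume (4) at $s$, and fix $(i,j)$. Since messages decrease, for $u\geq s$,

$$R_i^s\wedge\bigwedge_{k\in\mathbf N(i)\setminus j}M_{ki}^u\;=\;M_{ji}^s\wedge S_i\wedge\bigwedge_{k\in\mathbf N(i)\setminus j}M_{ki}^u .$$

The left side settles by (4). Applying $\Pi_{ij}$ and (1), we see that $M_{ji}^s\wedge F_{ij}(M^u)$ settles. By fairness, so does $M_{ji}^s\wedge M_{ij}^u$.

If $s>0$, compose this last sequence with $R_j^{s-1}$, which absorbs $M_{ji}^s$ by (2). This gives (4) at $s-1$. If $s=0$, then $M_{ji}^s=\mathbb I$, and we have shown that $M_{ij}^u$ settles. □

**Remark.** Under the hypothesis of part 3, the common limit is the greatest family $(X_i)$ such that $X_i\sqsubseteq S_i$ for all $i$, and $X_j\sqsubseteq\Pi_{ij}X_i$ on all oriented edges of $G^{cnx}$. To see this, run the algorithm on $G^{cnx}$. By (3), the limit satisfies these inequalities, and any family satisfying them stays below $R^t$ at all times. For constraint systems, this is the pairwise consistent closure.

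**Counter-example.** Involutivity alone does not ensure termination. Take the three constraints $A<B$, $B<C$, $C<A$ on nonnegative integers. At any time, each message allows all sufficiently large integers, so no message is ever empty. At a stationary point, the minima of the messages would increase strictly around the cycle. So no stationary point is accessible.

## 4 Conclusion

For involutive systems, both turbo algorithms implement the semijoin recursion (3). Their agreement is then immediate, and independence from the schedule and from the admissible graph reduces to passing one system along a path. Termination of fair runs is itself independent of all three choices, whether or not the state space is finite. Without involutivity, the identity behind (3) is unavailable, and on cyclic graphs we obtain only part 1, for ordered settings.

## A Stationary points and nested trees

This appendix is not used above, and assumes only (a1)–(a4). It concerns the tree results of [1], theorems 1, 2 and 4. The argument is the leaf elimination of [2].

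Let $M$ be stationary for $\mathbf A_1$ on $G$, with components $R_i$. For a set $J$ of vertices, put $V_J=\bigcup_{i\in J}V_i$ and

$$\bar S_J=\bigwedge_{i\in J}\Big(S_i\wedge\bigwedge_{k\in\mathbf N(i)\setminus J}M_{ki}\Big).$$

By (1), $\bar S_J$ operates on $V_J$.

**Proposition 1** *Suppose that $J$ induces a tree in $G$, and that for all $i,j\in J$ the path from $i$ to $j$ in this tree is an $(i,j)$-route. Then $R_j=\Pi_{V_j}\bar S_J$ for every $j\in J$.*

**Proof.** This is clear for $J=\{j\}$. Otherwise take a leaf $l\ne j$, with neighbor $k$ in the tree, and let $K=J\setminus\{l\}$. Write $\bar S_J=X\wedge Y$, where $Y$ is the factor indexed by $l$. Then $X$ operates on $V_K$ and $Y$ operates on $V_l$. The route condition gives $V_l\cap V_K=V_l\cap V_k$. By (1), (a1) and stationarity,

$$\Pi_{V_K}\bar S_J=X\wedge\Pi_{lk}Y=X\wedge M_{lk}=\bar S_K.$$

Apply $\Pi_{V_j}$ and conclude by induction on $|J|$. □

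Suppose $G$ is an admissible tree. Each message of $\mathbf A_1$ then changes finitely often, by induction on the size of the branch it comes from. So fair runs reach a stationary point, where proposition 1 gives $R_j=\Pi_{V_j}S$. In an involutive setting, theorem 1 transfers this conclusion to $\mathbf A_2$.

**Counter-example.** Theorem 4 of [1] is proposition 1, on a communication graph, without the route condition. That condition cannot be dropped. On binary variables, let $S_1,\dots,S_4$ be the constraints $A=B$, $B=C$, $C\ne A$ and $A=D$. Deleting the redundant edge $(1,3)$ leaves the cycle $1,2,3,4$, which is a communication graph. The vector with all messages equal to $\mathbb I$ is stationary, so $R_1=S_1$ is nonempty. Yet $J=\{1,2,3\}$ induces a path, and $\bar S_J$ is empty.
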